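\documentclass[11pt]{amsart}

\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\usepackage[margin = 1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\HP}{\mathbb{R}_<^2}
\DeclareMathOperator{\C}{cost}

\begin{document}

\title[Persistence Diagrams in Reflexive Banach Spaces]{Almost Isometric Embeddability of Persistence Diagrams into Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every map from persistence diagrams to a Hilbert space distorts the $p$-Wasserstein metric, and for $p>2$ there is not even a coarse embedding. We show that reflexive Banach spaces behave very differently. For $1<p<\oo$, the space of all persistence diagrams embeds into one reflexive space with distortion $1+\eps$ for every $\eps>0$, but into no reflexive space isometrically. We also prove that the Banach spaces that embed bi-Lipschitzly into the space of diagrams are, up to isomorphism, exactly the subspaces of $\ell_p$, and that diagram spaces with different finite exponents never embed quasi-isometrically into one another.
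\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Persistence diagrams with the $p$-Wasserstein metric form a metric space $\Dgm_p$ that is not isometric to any subset of a Hilbert space \citep{TS}. It does not even embed coarsely into a Hilbert space when $p=\oo$ \citep{BW} or $2<p<\oo$ \citep{Wagner}. Each of the known embeddings therefore gives something up. Diagrams with at most $n$ points embed into a Hilbert space coarsely \citep{MV, MMV} and bi-Lipschitzly \citep{BGP}, but the distortion grows with $n$; see also \citet{CB}. \citet{Bubenik} embeds all diagrams into $L_p$, for a different ground metric, by a map that is injective and $1$-Lipschitz but comes with no lower Lipschitz bound. For $p=1$ there is an isometric embedding into the dual of a space of Lipschitz functions \citep{DL, BE}. That space, like the target of the Kuratowski embedding, is not reflexive and lacks the Radon--Nikod\'ym property.

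\citet{Wagner} obtained his theorem by placing every finite subset of $(\R^d,\|\cdot\|_p)$ isometrically in $\Dgm_p$. A theorem of \citet{Nowak} made it unnecessary for him to consider infinite subsets. We ask how far the resemblance between $\Dgm_p$ and $\ell_p$ extends beyond finite subsets. Which Banach spaces does $\Dgm_p$ contain, and does all of $\Dgm_p$ fit inside a Banach space that resembles $\ell_p$?

We answer both questions for $1\le p<\oo$. Our main result, Theorem \ref{thm:main}, embeds $\Dgm_p$ with distortion $1+\eps$ into the $\ell_p$-sum $Z_p$ of the spaces $\ell_\oo^n$. This space is reflexive when $p>1$ and is a separable dual when $p=1$. No bound is placed on the number or the location of the points of a diagram. To our knowledge, no bi-Lipschitz embedding of $\Dgm_p$ into a space of either kind was known. Theorem \ref{thm:sharp} shows that neither $\eps=0$ nor $p=\oo$ is possible. In the other direction, Theorem \ref{thm:banach} says that the Banach spaces inside $\Dgm_p$ are precisely the subspaces of $\ell_p$. Combining the two directions, Theorem \ref{thm:qi} shows that $\Dgm_q$ embeds quasi-isometrically into $\Dgm_p$ only if $q=p$.

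\section{Background}
\label{sec:background}

Throughout, $1\le p<\oo$ and Banach spaces are real.

\subsection{The space of persistence diagrams}
\label{subsec:diagrams}

Let $\HP=\{(x,y)\in\R^2 \mid x<y\}$. For $z=(x,y)\in\HP$ put
\[
u(z)=\frac{x+y}{2},\qquad h(z)=\frac{y-x}{2},\qquad \sigma(z)=\frac{h(z)}{1+|u(z)|}.
\]
We write $|\cdot|$ for the $\ell_\oo$ norm on $\R^2$, so that $|z-z'|=|u(z)-u(z')|+|h(z)-h(z')|$. The \emph{height} $h$ is the distance to the diagonal. The function $\sigma$ is small near the diagonal and far out along it.

\begin{definition}
The set $\Dgm_p$ consists of the countable multisets $D$ in $\HP$ with $\sum_{z\in D}h(z)^p<\oo$. Its \emph{unit ball} $B$ consists of those for which this sum is at most $1$. A \emph{matching} between $D$ and $E$ is a set of pairwise disjoint edges $zz'$ with $z\in D$ and $z'\in E$. Repeated points always count as distinct elements.
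\end{definition}

It will be useful to vary the price of leaving a point unmatched.

\begin{definition}
A \emph{penalty} is a $1$-Lipschitz function $g:\HP\to[0,\oo)$ with $g\le h$. For a matching $M$ between $D$ and $E$, let
\[
\C_g(M)=\Bigg(\sum_{zz'\in M}|z-z'|^p+\sum_{z\in D\sqcup E\text{ unmatched}}g(z)^p\Bigg)^{1/p},
\]
and let $w^g(D,E)=\inf_M \C_g(M)$. The \emph{$p$-Wasserstein metric} on $\Dgm_p$ is $w_p=w^h$.
\end{definition}

Each $w^g$ is a pseudometric. To see the triangle inequality, compose two matchings and use $g(z)\le|z-z'|+g(z')$ together with Minkowski's inequality. Clearly $w^g\le w^{g'}$ when $g\le g'$. Deleting an edge $zz'$ of length at least $h(z)+h(z')$ does not increase the cost. For $D,E\in B$ we may therefore restrict the infimum to \emph{short} matchings, whose edges have length at most $2$.

The space $\Dgm_p$ is separable, since the finite diagrams with rational points are dense. The dilation $z\mapsto Rz$ induces a bijection of $\Dgm_p$ that multiplies $w_p$ by $R$.

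\subsection{Embeddings and Banach spaces}
\label{subsec:banach}

\begin{definition}
A map $f:(X,d)\to(Y,d')$ is a \emph{bi-Lipschitz embedding with distortion at most $C$} if there is an $a>0$ such that $a\,d(x,y)\le d'(f(x),f(y))\le Ca\,d(x,y)$ for all $x,y$. It is a \emph{quasi-isometric embedding} if there is an $A\ge1$ such that $A^{-1}d(x,y)-A\le d'(f(x),f(y))\le A\,d(x,y)+A$ for all $x,y$.
\end{definition}

\begin{definition}
The \emph{$\ell_p$-sum} of Banach spaces $X_n$ is the space of sequences $(x_n)$ with $x_n\in X_n$ and finite norm $(\sum_n\|x_n\|^p)^{1/p}$. We denote by $Z_p$ the $\ell_p$-sum of the spaces $\ell_\oo^n$, $n\ge1$.
\end{definition}

Every countable $\ell_p$-sum of spaces $\ell_\oo^N$ is isometric to a subspace of $Z_p$, and hence so is a countable $\ell_p$-sum of copies of $Z_p$. A Banach space has the \emph{Radon--Nikod\'ym property} if every Lipschitz curve in it is differentiable almost everywhere. Reflexive spaces and separable duals have this property, and $c_0$ does not \citep[Chapter 5]{BL}.

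A Borel subset $A$ of a separable Banach space is \emph{Haar null} if some Borel probability measure vanishes on every translate of $A$. For instance, $A$ is Haar null if it meets every line in one fixed direction in a set of length zero. The following facts are due to Christensen, Mankiewicz and Aronszajn.

\begin{theorem}[{see \citealt[Chapter 6]{BL}}]
\label{thm:gateaux}
Let $X$ be a separable Banach space. A countable union of Haar null subsets of $X$ is Haar null and has empty interior. A locally Lipschitz map from an open subset of $X$ to a Banach space with the Radon--Nikod\'ym property has a bounded linear G\^ateaux derivative at every point outside a Haar null set.
\end{theorem}

We also use McShane's extension: a $1$-Lipschitz real function $\varphi$ on a nonempty subset $A$ of a pseudometric space extends to the $1$-Lipschitz function $x\mapsto\inf_{a\in A}(\varphi(a)+d(x,a))$.

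\section{Almost isometric embeddability of diagrams into $Z_p$}
\label{sec:main}

Every finite metric space embeds isometrically into $Z_p$, and every locally finite one embeds bi-Lipschitzly \citep{BaL}. This says little about a space such as $\Dgm_p$, which is not locally compact. Indeed, we will see that $\Dgm_q$ does not embed bi-Lipschitzly into $Z_p$ for any $q\ne p$. Our plan is to write the metric on $B$ approximately as an $\ell_p$-sum of pseudometrics that each see boundedly many points. We then represent each summand in finite dimensions, and finally pass from $B$ to all of $\Dgm_p$.

\subsection{Decomposing the metric}

The difficulty in the first step is that, for $p>1$, a dense chain of points carries mass over a long distance almost for free. \citet{ANN} used such chains to prove nonembeddability results. Because of them, matchings that are cheap on overlapping regions need not combine into one cheap matching. The next lemma shows that they do combine when the overlap is wide enough. Only boundedly many chains cross the overlap, and each can be cut at a point whose height is negligible compared with the cost of the chain.

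\begin{lemma}
\label{lem:split}
For all $\delta,\eps\in(0,1)$ there is a $\theta=\theta(\delta,\eps)>0$ with the following property. Let $g,g',g''$ be penalties such that $g\le(1+\eps)g'$ on $\{\sigma\ge\theta\}$ and $g\le g''$ on $\{\sigma\le\delta\}$. Then for all $D,E\in B$,
\[
w^g(D,E)^p\le(1+2\eps)^p\left(w^{g'}(D,E)^p+w^{g''}(D,E)^p\right).
\]
\end{lemma}

\begin{proof}
Set
\[
N=2(2/\delta)^p,\qquad \eta=\frac{\delta}{2N},\qquad t=\frac{\eps\eta}{2N},\qquad \theta=\frac{t}{\delta^{-1}+4t^{-p}}.
\]
Note that $t<\delta/2$. At most $N$ points of $D\sqcup E$ have height at least $\delta/2$, and at most $2t^{-p}$ have height greater than $t$.

Let $M'$ and $M''$ be short matchings between $D$ and $E$, and define $c$ by $c^p=\C_{g'}(M')^p+\C_{g''}(M'')^p$. Consider the multigraph with vertex set $D\sqcup E$ and edge set $M'\sqcup M''$. Its degrees are at most $2$. Call a vertex a \emph{root} if $\sigma>\delta$ there. A root satisfies $h>\delta$ and $1+|u|<\delta^{-1}$. Let $S$ be the set of vertices that can be reached from a root by a path all of whose vertices have height greater than $t$. Then $S$ is finite and contains the roots. Such a path has at most $2t^{-p}$ edges, each of length at most $2$, so $\sigma\ge\theta$ on $S$. Outside $S$ we have $\sigma\le\delta$.

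Call an edge \emph{crossing} if exactly one of its ends lies in $S$. Its other end then has height at most $t$. The subgraph induced on $S$ has at most $N$ components, because each contains a root. Since degrees are at most $2$, each component meets at most two crossing edges. The number $k$ of crossing edges is therefore at most $2N$.

Let $M$ consist of the edges of $M'$ with both ends in $S$ and the edges of $M''$ with both ends outside $S$. This is a matching. A vertex $z$ that it leaves unmatched is of one of four kinds.
\begin{enumerate}
\item $z\in S$ is unmatched in $M'$. Then $g(z)\le(1+\eps)g'(z)$.
\item $z\in S$ lies on a crossing edge $zz'$ of $M'$. Then $g(z)\le h(z)\le|z-z'|+t$.
\item $z\notin S$ is unmatched in $M''$. Then $g(z)\le g''(z)$.
\item $z\notin S$ lies on a crossing edge of $M''$. Then $g(z)\le t$.
\end{enumerate}
These bounds and the edges of $M$ together use each term of $c^p$ at most once, and they use one $t$ for each crossing edge. Minkowski's inequality gives
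\[
\C_g(M)\le(1+\eps)c+kt.
\]

It remains to show that $kt\le\eps c$. If $k>0$, some path leads from a root to a vertex of height at most $t$. Stop it at its first vertex of height less than $\delta/2$. The stopped path has at most $N$ edges and descends by more than $\delta/2$, so one of its edges has length at least $\eta$. Hence $c\ge\eta$ and $kt\le 2Nt=\eps\eta\le\eps c$. Now take the infimum over $M'$ and $M''$.
\end{proof}

\begin{definition}
A \emph{window} is a pair of penalties $g\le G$ such that, for some $\gamma>0$, we have $G=0$ on $\{\sigma\le\gamma\}$ and $G\ge\gamma$ on $\{g>0\}$.
\end{definition}

We now cut the half-plane into layers and average over overlapping blocks of layers. This step is in the spirit of the decomposition of Lipschitz-free spaces by \citet{Kalton}.

\begin{lemma}
\label{lem:windows}
For every $\eps\in(0,1)$ there are $\beta>0$ and countably many windows $(g_i,G_i)$ such that for all $D,E\in B$,
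\[
(1-\eps)\,w_p(D,E)^p\le\beta\sum_i w^{g_i}(D,E)^p\le\beta\sum_i w^{G_i}(D,E)^p\le w_p(D,E)^p.
\]
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1/3)$ and an integer $m\ge1$. Choose $\eps_k\in(0,1)$ with $\prod_{k\ge1}(1+2\eps_k)\le1+\alpha$. Let $\delta_1=1/2$ and define recursively
\[
\theta_k=\theta(\delta_k/2,\eps_k),\qquad \delta_{k+1}=\min\{\alpha\delta_k,\ \eps_k\theta_k/2\}.
\]
For $k\ge1$, consider the penalties
\[
a_k=\big(h-\delta_k(1+|u|)\big)_+,\qquad b_k=\min\big\{h,\ \big(\delta_k(1+|u|)-h\big)_+\big\}.
\]
For $k\le0$, put $b_k=h$ and $\delta_k=\oo$. Then $a_k$ is positive exactly on $\{\sigma>\delta_k\}$, and $b_k$ is positive exactly on $\{\sigma<\delta_k\}$. For $i\ge1-m$, let
\[
g_i=\min\{b_i,a_{i+m+1}\},\qquad G_i=\min\{b_{i-1},a_{i+m+2}\}.
\]
We have $g_i\le G_i$, and $G_i$ vanishes on $\{\sigma\le\delta_{i+m+2}\}$. Where $g_i>0$, we have $h>\delta_{i+m+1}$ and $a_{i+m+2}\ge\delta_{i+m+1}-\delta_{i+m+2}$, and also $b_{i-1}\ge\min\{h,\delta_{i-1}-\delta_i\}$ if $i\ge2$. Thus $(g_i,G_i)$ is a window. In the rest of the proof we omit the arguments $(D,E)$.

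We begin with the lower bound. Let $i\ge1-m$ and $k=i+m$. On $\{\sigma\ge\theta_k\}$ we have $a_{k+1}\ge(1-\eps_k/2)h\ge h/(1+\eps_k)$, and so $b_i\le(1+\eps_k)g_i$. On $\{\sigma\le\delta_k/2\}$ we have $b_i\le h=b_k$. By Lemma \ref{lem:split},
\[
(w^{b_i})^p\le(1+2\eps_{i+m})^p\left((w^{g_i})^p+(w^{b_{i+m}})^p\right).
\]
Moreover, $(w^{b_k})^p\le\sum_{z\in D\sqcup E}b_k(z)^p\to0$ as $k\to\oo$, by dominated convergence. Iterating from any $s\in\{1-m,\dots,0\}$ gives $w_p^p\le(1+\alpha)^p\sum_{j\ge0}(w^{g_{s+jm}})^p$. Summing over $s$, we obtain
\begin{equation}
\label{eq:lower}
m\,w_p^p\le(1+\alpha)^p\sum_i(w^{g_i})^p.
\end{equation}

For the upper bound, let $l(z)\ge0$ be the integer with $\delta_{l(z)+1}<\sigma(z)\le\delta_{l(z)}$. If $G_i(z)>0$, then $l(z)-m-1\le i\le l(z)+1$, which leaves at most $m+3$ values of $i$. Let $M$ be a short matching. Let $M_i$ consist of the edges $zz'\in M$ with $|l(z)-l(z')|\le1$ and $G_i(z)+G_i(z')>0$. We estimate the contributions to $\sum_i\C_{G_i}(M_i)^p$.

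A point $z$ unmatched in $M$ contributes at most $(m+3)h(z)^p$. An edge $zz'\in M$ with $|l(z)-l(z')|\le1$ contributes, together with its ends, at most $(m+4)|z-z'|^p$. For any other edge of $M$ we may assume $l(z')\ge l(z)+2$. Then $\sigma(z')\le\alpha\sigma(z)$, and $1+|u(z')|\le3(1+|u(z)|)$ because $M$ is short. Hence $h(z')\le3\alpha h(z)$, and
\[
h(z)+h(z')\le\kappa\,(h(z)-h(z'))\le\kappa|z-z'|,\qquad\text{where }\kappa=\frac{1+3\alpha}{1-3\alpha}.
\]
The ends of this edge contribute at most $(m+3)\kappa^p|z-z'|^p$. Taking the infimum over $M$ yields
\begin{equation}
\label{eq:upper}
\sum_i(w^{G_i})^p\le(m+4)\kappa^p\,w_p^p.
\end{equation}
Put $\beta=(m+4)^{-1}\kappa^{-p}$. The lemma follows from \eqref{eq:lower} and \eqref{eq:upper} when $m$ is large and $\alpha$ is small.
\end{proof}

\subsection{Representing a window in finite dimensions}

Seen through a window, a diagram is locally an unordered tuple of points, that is, an orbit of a finite group. Finite quotients of Euclidean space embed bi-Lipschitzly into Euclidean space \citep{EB}, but we need distortion close to $1$ however large the group is. \citet{KK} proved a statement of this kind for closed Riemannian manifolds, with target $\ell_\oo^N$. In our case the work lies in handling the singular points of the quotient.

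\begin{lemma}
\label{lem:orbit}
Let $\Gamma$ be a finite group of linear isometries of a finite-dimensional normed space $V$, and let $d(x,y)=\min_{\pi\in\Gamma}\|x-\pi y\|$. For every $\eps\in(0,1)$ there are finitely many functions $\varphi_j:V\to\R$ such that for all $x,y\in V$,
\[
(1-\eps)\,d(x,y)\le\max_j|\varphi_j(x)-\varphi_j(y)|\le d(x,y).
\]
\end{lemma}

\begin{proof}
Set $\alpha=\eps/6$, $c=5^{-|\Gamma|}\alpha/2$ and $\eta=c^2\alpha/10$. For $\pi\in\Gamma$, let $s_\pi(x)=\|x-\pi x\|$, which is a $2$-Lipschitz function of $x$. Call an ordered pair $(x,y)$ \emph{reduced} if $\|x-y\|=d(x,y)>0$ and each of the numbers $s_\pi(x)$ and $s_\pi(y)$ is either $0$ or at least $c\|x-y\|$.

\emph{Step 1. If $r=d(x,y)>0$, there is a reduced pair $(\tilde x,\tilde y)$ with $d(x,\tilde x)\le\alpha r$ and $d(y,\tilde y)\le\alpha r$.}
Fewer than $|\Gamma|$ of the numbers $s_\pi(x)$ are positive. So for some $t=5^{-k}\alpha r$ with $1\le k\le|\Gamma|$, none of them lies in $(t,5t]$. Since $s_{\pi\tau}\le s_\pi+s_\tau$, the set $H=\{\pi \mid s_\pi(x)\le t\}$ is a subgroup. Let $\tilde x=|H|^{-1}\sum_{\pi\in H}\pi x$. Then $\|x-\tilde x\|\le t\le\alpha r$. We have $s_\pi(\tilde x)=0$ for $\pi\in H$, and $s_\pi(\tilde x)>3t\ge2cr$ for $\pi\notin H$.

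Construct $\tilde y$ in the same way, and then replace it by a point of its orbit nearest to $\tilde x$. This only permutes the numbers $s_\pi(\tilde y)$, because $s_\pi(\tau y)=s_{\tau^{-1}\pi\tau}(y)$. As $(1-2\alpha)r\le\|\tilde x-\tilde y\|\le2r$, the pair is reduced.

\emph{Step 2. For each $s=s_\pi$ there is a finite coloring of $V$ in which $\{s=0\}$ is one color class, and any two points $x,x'$ in any other class satisfy}
\begin{equation}
\label{eq:color}
\|x-x'\|\le\eta\,s(x)\qquad\text{or}\qquad\|x-x'\|\ge\eta^{-1}\min\{s(x),s(x')\}.
\end{equation}
Tile $V$ by translates of a small parallelepiped, and color the tiles periodically with a long period. This gives a finite coloring $\chi$ in which points of the same color are at distance at most $\eta$ or at least $2/\eta$. Choose an integer $L$ with $2^{L-1}\ge1+2/\eta$. If $2^k\le s(x)<2^{k+1}$, give $x$ the color $(k\bmod L,\ \chi(2^{-k}x))$. For two points with the same color and the same $k$, \eqref{eq:color} follows from the choice of $\chi$. If their values of $k$ differ, then, say, $s(x)\ge2^{L-1}s(x')$. In that case $\|x-x'\|\ge(s(x)-s(x'))/2\ge s(x')/\eta$.

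\emph{Step 3.} Define the \emph{type} of a reduced pair $(x,y)$ to be the list of the colors of $x$ and of $y$ in all the colorings from Step 2. There are finitely many types. Let $A$ be the set of all entries of all reduced pairs of one type. We claim that
\begin{equation}
\label{eq:section}
d(a,b)\ge(1-\alpha)\|a-b\|\qquad\text{for all }a,b\in A.
\end{equation}
Fix $\pi\in\Gamma$, and write $s=s_\pi$ and $t=\|a-b\|$. We must show that $\|a-\pi b\|\ge(1-\alpha)t$. By the triangle inequality,
\[
\|a-\pi b\|\ge t-\min\{s(a),s(b)\}\qquad\text{and}\qquad\|a-\pi b\|\ge\max\{s(a),s(b)\}-t.
\]
We may therefore assume that $s(a)$ and $s(b)$ lie strictly between $\alpha t$ and $2t$.

Take reduced pairs $P\ni a$ and $P'\ni b$ of the given type. Let $a'$ be the entry of $P'$ in the position that $a$ occupies in $P$; possibly $a'=b$. Then $a'$ has the same color as $a$, so $s(a')>0$. Since $P'$ is reduced, $d(a',b)=\|a'-b\|\le c^{-1}\min\{s(a'),s(b)\}$. It follows that
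\[
\|a-a'\|\le t+2t/c\le3t/c\qquad\text{and}\qquad\alpha t<s(b)\le s(a')+2\|a'-b\|\le3s(a')/c.
\]
Hence $\eta^{-1}\min\{s(a),s(a')\}>c\alpha t/(3\eta)>3t/c\ge\|a-a'\|$. By \eqref{eq:color}, $\|a-a'\|\le\eta s(a)\le2\eta t$. Therefore
\[
\|a-\pi b\|\ge\|a'-\pi b\|-2\eta t\ge\|a'-b\|-2\eta t\ge(1-4\eta)t\ge(1-\alpha)t,
\]
which proves \eqref{eq:section}.

\emph{Step 4.} Choose finitely many linear functionals $\xi$ of norm at most $1$ such that $\max_\xi\xi(v)\ge(1-\alpha)\|v\|$ for all $v\in V$. By \eqref{eq:section}, the restriction of $(1-\alpha)\xi$ to each set $A$ is $1$-Lipschitz for $d$. Let the $\varphi_j$ be the McShane extensions of these finitely many functions to $(V,d)$. For a reduced pair $(\tilde x,\tilde y)$, some $j$ satisfies $|\varphi_j(\tilde x)-\varphi_j(\tilde y)|\ge(1-\alpha)^2d(\tilde x,\tilde y)$. For an arbitrary pair with $d(x,y)=r>0$, Step 1 then gives
\[
\max_j|\varphi_j(x)-\varphi_j(y)|\ge(1-\alpha)^2(1-2\alpha)r-2\alpha r\ge(1-\eps)r.\qedhere
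\]
\end{proof}

\begin{lemma}
\label{lem:finite}
For every window $(g,G)$ and every $\eps\in(0,1)$ there are $N\in\N$ and $F:B\to\ell_\oo^N$ such that for all $D,E\in B$,
\[
(1-\eps)\,w^g(D,E)\le\|F(D)-F(E)\|_\oo\le w^G(D,E).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be as in the definition of a window, and let $K$ be the compact set $\{\sigma\ge\gamma,\ h\le1\}$. Let $Y$ be the set of diagrams with at most $\gamma^{-p}$ points, all in $K$. Deleting the points outside $K$ sends each $D\in B$ to an element of $Y$ at distance zero from $D$, for both $w^G$ and $w^g$. It thus suffices to define $F$ on $Y$. The pseudometric space $(Y,w^G)$ is compact, being a finite union of continuous images of the spaces $K^n$.

Fix $D_0\in Y$. Choose $r\in(0,\gamma)$ such that each point of $D_0$ has $G=0$ or $G\ge6r$, and let $n$ be the number of points of the second kind. Let $U=\{D\in Y \mid w^G(D,D_0)<r\}$. A matching of cost less than $r$ shows that each $D\in U$ consists of an $n$-point diagram $D^+$, on which $G>5r$, together with points where $G<r$.

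Let $V$ be the $\ell_p$-sum of $n$ copies of $(\R^2,|\cdot|)$, and let $\Gamma$ be the symmetric group permuting the copies. We regard $D^+$ as an orbit in $V$. For $D,E\in U$ we have
\[
w^g(D,E)\le d(D^+,E^+)\le w^G(D,E).
\]
The first inequality holds because $g$ vanishes where $G<r$. The second holds because $w^G(D,E)<2r$, and every matching with $\C_G<2r$ matches $D^+$ bijectively with $E^+$. Lemma \ref{lem:orbit} now provides finitely many functions on $U$ that are $1$-Lipschitz for $w^G$, such that any $D,E\in U$ are separated by at least $(1-\eps)w^g(D,E)$ by one of them. Extend these functions to $(Y,w^G)$ by McShane's formula.

Cover $Y$ by finitely many such sets $U$. There is a $\rho>0$ such that any $D,E\in Y$ with $w^G(D,E)<\rho$ lie in a common member of the cover. As the coordinates of $F$, take the functions attached to the members of the cover, together with the functions $w^G(\cdot,P)$ for $P$ in a finite $(\eps\rho/2)$-net of $Y$. The upper bound is clear, as is the lower bound when $w^G(D,E)<\rho$. If $w^G(D,E)\ge\rho$, choose $P$ in the net within $\eps\rho/2$ of $E$. Then
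\[
w^G(D,P)-w^G(E,P)\ge w^G(D,E)-\eps\rho\ge(1-\eps)\,w^g(D,E).\qedhere
\]
\end{proof}

\subsection{The embedding}

To pass from balls to the whole space we use a known device, the gluing argument of \citet{BaL} in the logarithmic spiral form of \citet{OO}.

\begin{lemma}
\label{lem:spiral}
Let $\eps\in(0,1/2)$. There are radii $R_k>0$ and functions $\lambda_k:[0,\oo)\to[0,1]$, with $\lambda_k=0$ on $[R_k,\oo)$, for which the following holds. Let $(Y,d)$ be a metric space with base point $o$. For each $k\ge1$, let $F_k$ map the closed ball of radius $R_k$ about $o$ to a Banach space $X_k$, with $F_k(o)=0$ and
\[
(1-\eps)\,d(x,y)\le\|F_k(x)-F_k(y)\|\le d(x,y).
\]
Extend $F_k$ by zero outside this ball. Then the map $F(x)=(\lambda_k(d(x,o))F_k(x))_k$ into the $\ell_p$-sum of the $X_k$ satisfies
\[
(1-2\eps)\,d(x,y)\le\|F(x)-F(y)\|\le(1+\eps)\,d(x,y).
\]
\end{lemma}

\begin{proof}
Let $e_1,e_2,\dots$ be the unit vectors of $\ell_p$. Let $\Lambda:[0,\oo)\to\ell_p$ be the unit speed curve that visits them in order, passing from $e_k$ to $e_{k+1}$ through their nonnegative combinations of norm one. Put $\lambda(r)=(\lambda_k(r))_k=\Lambda(\eps\log(1+r))$. Each $\lambda_k$ vanishes from some $R_k$ on, and $\|\lambda(r)-\lambda(r')\|_p\le\eps(r-r')/(1+r')$ for $r\ge r'$.

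Suppose that $r=d(x,o)\ge r'=d(y,o)$, and write
\[
F(x)-F(y)=\big(\lambda_k(r)(F_k(x)-F_k(y))\big)_k+\big((\lambda_k(r)-\lambda_k(r'))F_k(y)\big)_k.
\]
If $\lambda_k(r)\ne0$, then both $x$ and $y$ lie in the $k$th ball. So the first term has norm between $(1-\eps)d(x,y)$ and $d(x,y)$. Since $\|F_k(y)\|\le r'$ for all $k$, the second term has norm at most $\eps(r-r')\le\eps d(x,y)$.
\end{proof}

\begin{theorem}
\label{thm:main}
For $1\le p<\oo$ and every $\eps>0$, the space $\Dgm_p$ embeds into $Z_p$ with distortion at most $1+\eps$.
\end{theorem}

\begin{proof}
Let $\alpha\in(0,1/4)$. Apply Lemma \ref{lem:windows}, and then Lemma \ref{lem:finite} to each window, with $\alpha$ in place of $\eps$. This gives $\beta>0$ and maps $F_i:B\to\ell_\oo^{N_i}$. The map $\Phi(D)=\beta^{1/p}(F_i(D)-F_i(\emptyset))_i$ takes values in a subspace of $Z_p$, vanishes at $\emptyset$, and satisfies
\[
(1-2\alpha)\,w_p(D,E)\le(1-\alpha)^{1+1/p}\,w_p(D,E)\le\|\Phi(D)-\Phi(E)\|\le w_p(D,E)
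\]
on $B$. The map $D\mapsto R\,\Phi(R^{-1}D)$ satisfies the same bounds on the ball of radius $R$ about $\emptyset$. By Lemma \ref{lem:spiral}, $\Dgm_p$ embeds into $Z_p$ with distortion at most $(1+2\alpha)/(1-4\alpha)$. This is less than $1+\eps$ when $\alpha$ is small.
\end{proof}

The proof uses compactness, and we claim no bound on the dimensions $N_i$. The distortion and the range of $p$ cannot be improved, even by changing the target. Let $\Dgm_\oo$ denote the space of countable diagrams of bounded height with the bottleneck distance, as in \citet{BW}.

\begin{theorem}
\label{thm:sharp}
Let $X$ be a Banach space with the Radon--Nikod\'ym property. Then $\Dgm_p$ does not embed isometrically into $X$, and $\Dgm_\oo$ does not embed bi-Lipschitzly into $X$.
\end{theorem}

\begin{proof}
Let $D_s$ be the diagram whose only point has $u=s$ and $h=1$. Then $w_p(D_s,D_t)=\min\{|s-t|,L\}$, where $L=2^{1/p}$. Suppose that $F:\Dgm_p\to X$ is isometric. The Lipschitz curve $f(s)=F(D_s)$ is differentiable at some $s$, so $f(s+t)+f(s-t)=2f(s)+o(t)$. With $y=f(s+L)$ and $t\downarrow0$, we reach the contradiction
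\[
2L=2\|f(s)-y\|\le\|f(s+t)-y\|+\|f(s-t)-y\|+o(t)=2L-t+o(t).
\]

\citet{BW} showed that every bounded separable metric space embeds isometrically into $\Dgm_\oo$. A bi-Lipschitz embedding of $\Dgm_\oo$ into $X$ would thus give one of the open unit ball of $c_0$. By Theorem \ref{thm:gateaux}, this map has a G\^ateaux derivative at some point. The derivative is an isomorphic embedding of $c_0$ into $X$, which is impossible.
\end{proof}

\section{Embeddability of Banach spaces into diagrams}
\label{sec:banach}

We turn to the Banach spaces contained in $\Dgm_p$. As in \citet{Wagner}, we record each coordinate of a vector by a point on its own line. His spacing of the lines depends on the finite set being embedded. Lemma \ref{lem:spiral} removes this dependence, but for $p>1$ some distortion is unavoidable.

\begin{lemma}
\label{lem:lp}
The infimum of the distortions of embeddings of $\ell_p$ into $\Dgm_p$ is $2^{1-1/p}$.
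\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:spiral} with $Y=X_k=\ell_p$ and with each $F_k$ the inclusion. This embeds $\ell_p$ into itself, with distortion as close to $1$ as we wish, by a map each of whose coordinates is bounded. Now replace every coordinate by two, its positive and negative parts. Since $|s_+-t_+|+|s_--t_-|=|s-t|$, this multiplies each distance by a factor between $2^{1/p-1}$ and $1$. The image lies in a set of the form $P=\{y\in\ell_p \mid 0\le y_n\le r_n\text{ for all }n\}$ with $r_n>0$.

Choose real numbers $u_n$ with $|u_n-u_m|\ge r_n+r_m$ for $n\ne m$. Send $y\in P$ to the diagram that has a point with $u=u_n$ and $h=y_n$ whenever $y_n>0$. An edge between points with different indices is at least as long as the sum of their heights, so it may be deleted. Two points with the same index are best matched to each other. Hence $P$ embeds isometrically into $\Dgm_p$, which proves the upper bound.

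Conversely, suppose that $f:\R\to\Dgm_p$ satisfies $a|s-t|\le w_p(f(s),f(t))\le Ca|s-t|$. For $t>0$, the empty matching gives
\[
2at\le w_p(f(t),f(-t))\le2^{1/p}\big(Cat+w_p(f(0),\emptyset)\big).
\]
Letting $t\to\oo$ shows that $C\ge2^{1-1/p}$.
\end{proof}

For the converse we differentiate. The argument combines the idea of Almgren's Rademacher theorem for multiple-valued functions \citep[see][]{DS} with the description of metric speed by countably many real functions \citep[see][]{AK}. The additional point is that the infinitely many points near the diagonal carry no speed beyond their individual velocities.

\begin{lemma}
\label{lem:diff}
Let $\Omega$ be a nonempty open subset of a Banach space $X$. Suppose that $f:\Omega\to\Dgm_p$ satisfies $\|x-y\|\le w_p(f(x),f(y))\le C\|x-y\|$. Then there is a linear map $T$ from $X$ to a countable $\ell_p$-sum of copies of $(\R^2,|\cdot|)$ such that $\|v\|\le\|Tv\|\le C\|v\|$ for all $v\in X$.
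\end{lemma}

\begin{proof}
Since $\Dgm_p$ is separable, so are $\Omega$ and $X$. We use two countable families of real functions of a diagram.

First, let $h_k=(h-1/k)_+$. By Minkowski's inequality,
\[
0\le w_p(D,E)-w^{h_k}(D,E)\le\Big(\sum_{z\in D\sqcup E}\min\{h(z),1/k\}^p\Big)^{1/p},
\]
and the right side tends to $0$ as $k\to\oo$. Let $(\varphi_n)$ enumerate the functions $w^{h_k}(\cdot,P)$, where $k\ge1$ and $P$ runs over a countable dense subset of $\Dgm_p$. Then
\begin{equation}
\label{eq:sup}
w_p(D,E)=\sup_n|\varphi_n(D)-\varphi_n(E)|.
\end{equation}

Second, let $Q$ be an open square with rational vertices whose closure lies in $\HP$. Let $U_Q$ be the set of diagrams with a point in $Q$ and no point on $\partial Q$. Given $D\in U_Q$, choose $r>0$ such that $h\ge4r$ on $Q$ and every point of $D$ is at least $4r$ from $\partial Q$. A diagram at distance less than $r$ from $D$ lies in $U_Q$, and its points are at least $3r$ from $\partial Q$. A matching of cost less than $2r$ between two such diagrams restricts to a bijection between their points in $Q$. So $U_Q$ is open. Moreover, the maximum and the minimum of either coordinate, taken over the points of a diagram in $Q$, are four locally Lipschitz functions on $U_Q$. These functions, for all $Q$, form the second family.

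For nonzero $v\in X$, define a Borel function on $\Omega$ by
\[
m_v(x)=\sup_n\ \limsup_{j\to\oo}\ j\,\big|\varphi_n(f(x+v/j))-\varphi_n(f(x))\big|.
\]
It is bounded by $C\|v\|$. If $s<t$ and the segment from $x+sv$ to $x+tv$ lies in $\Omega$, then \eqref{eq:sup} gives
\[
(t-s)\|v\|\le\sup_n\big|\varphi_n(f(x+tv))-\varphi_n(f(x+sv))\big|\le\int_s^t m_v(x+\tau v)\,d\tau.
\]
By Lebesgue's differentiation theorem, $\{m_v<\|v\|\}$ meets every line parallel to $v$ in a set of length zero. It is therefore Haar null. By Theorem \ref{thm:gateaux}, we can fix $x\in\Omega$ with the following two properties.
\begin{enumerate}
\item $m_v(x)\ge\|v\|$ for all nonzero $v$ in a countable dense subset of $X$.
\item For each $Q$ with $f(x)\in U_Q$, the four functions attached to $Q$, composed with $f$, are G\^ateaux differentiable at $x$.
\end{enumerate}

Let $D=f(x)$ and $z\in D$. Choose a square $Q_z\ni z$ as above whose closure contains no points of $D$ other than the copies of $z$. For either coordinate, the maximum over $Q_z$ is at least the minimum, and the two agree at $x$. Their derivatives at $x$ therefore coincide. Hence there is a linear map $L_z:X\to\R^2$ such that, for each $v\in X$, all points of $f(x+tv)$ in $Q_z$ have the form $z+tL_zv+o(t)$ as $t\downarrow0$. Define $Tv=(L_zv)_{z\in D}$.

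Fix $v\ne0$ and $k\ge1$, and let $J$ be the finite multiset of points of $D$ with height greater than $1/(2k)$. For small $t>0$, choose a matching between $D$ and $f(x+tv)$ with $\C_h$ at most $Ct\|v\|+t^2$. When $t$ is small enough, it matches each $z\in J$ to a point in $Q_z$, by an edge of length $t|L_zv|+o(t)$. Dividing by $t$ and letting $t\downarrow0$ gives $\sum_{z\in J}|L_zv|^p\le C^p\|v\|^p$. As $k$ is arbitrary, $\|Tv\|\le C\|v\|$.

For small $t$, every point of $f(x+tv)$ that is not matched to $J$ has height less than $1/k$, and so does every point of $D$ outside $J$. The penalty $h_k$ vanishes at all these points. Keeping only the edges that meet $J$, we obtain
\[
w^{h_k}(f(x+tv),f(x))\le t\|Tv\|+o(t).
\]
Each $\varphi_n$ is $1$-Lipschitz for some $w^{h_k}$, so $m_v(x)\le\|Tv\|$. By property (1) and the continuity of $T$, we conclude that $\|v\|\le\|Tv\|$ for all $v$.
\end{proof}

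\begin{theorem}
\label{thm:banach}
For $1\le p<\oo$ and a Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ embeds bi-Lipschitzly into $\Dgm_p$.
\item Some nonempty open subset of $X$ embeds bi-Lipschitzly into $\Dgm_p$.
\item $X$ is linearly isomorphic to a subspace of $\ell_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). If (2) holds, then Lemma \ref{lem:diff} applies after a dilation. This gives (3), since a countable $\ell_p$-sum of copies of $(\R^2,|\cdot|)$ is isomorphic to a subspace of $\ell_p$. Finally, (3) implies (1) by Lemma \ref{lem:lp}.
\end{proof}

\section{Quasi-isometric embeddability for different exponents}
\label{sec:qi}

We have placed $\Dgm_p$ between $\ell_p$ and $Z_p$, and this is enough to recover $p$ from its large-scale geometry. The following lemma is not new. It comes from the approximate midpoint method of Enflo \citep[see][Chapter 10]{BL} and the Hamming graph method of \citet{KR}. We include the proof because the result is usually stated with target $\ell_p$.

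\begin{lemma}
\label{lem:kr}
If $1\le q<\oo$ and $q\ne p$, then $\ell_q$ does not embed quasi-isometrically into $Z_p$.
\end{lemma}

\begin{proof}
Limits of sequences are taken along a fixed free ultrafilter on $\N$. A bounded sequence $(y_n)$ in $Z_p$ has a coordinatewise limit $y\in Z_p$, and for every $y'\in Z_p$,
\begin{equation}
\label{eq:hump}
\lim_n\|y_n-y'\|^p=\|y-y'\|^p+\lim_n\|y_n-y\|^p.
\end{equation}
This is clear when $y-y'$ is finitely supported, and it follows in general by approximation. Suppose that $F:\ell_q\to Z_p$ is a quasi-isometric embedding with constant $A$.

Assume first that $q<p$. Put $F_k(n_1,\dots,n_k)=F(e_{n_1}+\dots+e_{n_k})$. For $j=k,\dots,1$, let $F_{j-1}$ be the coordinatewise limit of $F_j$ in its last variable. Changing one variable moves $F_k$ by at most $3A$. Coordinatewise limits preserve this bound, so $\|F_j-F_{j-1}\|\le3A$ everywhere. Applying \eqref{eq:hump} $k$ times gives
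\[
\lim_{n_1}\cdots\lim_{n_k}\|F_k(n_1,\dots,n_k)-F_0\|^p\le k(3A)^p.
\]
We can thus choose $n_1<\dots<n_k<n_1'<\dots<n_k'$ so that $F_k$ maps both $k$-tuples to within $3Ak^{1/p}+1$ of $F_0$. Then $A^{-1}(2k)^{1/q}-A\le6Ak^{1/p}+2$, which fails for large $k$.

Now assume that $q>p$. Let $L\in[A^{-1},A]$ be the limit superior of $\|F(x)-F(x')\|/\|x-x'\|$ as $\|x-x'\|\to\oo$. Fix $\tau,\eta\in(0,1)$. Choose $x,x'$ with $\|x-x'\|=2r$ and $\|F(x)-F(x')\|\ge2(1-\eta)Lr$. We may take $r$ so large that $\tau r\ge2A^2$ and that $F$ expands distances of at least $r$ by a factor of at most $(1+\eta)L$.

Let $x_n=(x+x')/2+\tau re_n$, and let $y$ be the coordinatewise limit of $F(x_n)$. Exchanging $x$ and $x'$ if necessary, we have $\|y-F(x)\|\ge(1-\eta)Lr$. The points $F(x_n)$ are at least $\tau r/(2A)$ apart, so $\lim_n\|F(x_n)-y\|\ge\tau r/(4A)$. Also $\|x_n-x\|\to r(1+\tau^q)^{1/q}$. Hence \eqref{eq:hump} gives
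\[
(1-\eta)^p+\Big(\frac{\tau}{4AL}\Big)^p\le(1+\eta)^p(1+\tau^q)^{p/q}\le(1+\eta)^p(1+\tau^q).
\]
Letting $\eta\to0$ yields $\tau^p\le(4AL)^p\tau^q$, which fails for small $\tau$.
\end{proof}

\begin{theorem}
\label{thm:qi}
Let $1\le p,q<\oo$ with $p\ne q$. Then neither $\ell_q$ nor $\Dgm_q$ embeds quasi-isometrically into $\Dgm_p$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lp}, $\ell_q$ embeds bi-Lipschitzly into $\Dgm_q$. By Theorem \ref{thm:main}, $\Dgm_p$ embeds bi-Lipschitzly into $Z_p$. Either embedding would therefore contradict Lemma \ref{lem:kr}.
\end{proof}

In particular, finite subsets do not determine whether a space embeds quasi-isometrically into $\Dgm_p$.

\begin{corollary}
Let $1\le p<\oo$ with $p\ne2$. Every finite subset of $L_p[0,1]$ embeds isometrically into $\Dgm_p$, but $L_p[0,1]$ does not embed quasi-isometrically into $\Dgm_p$.
\end{corollary}

\begin{proof}
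A finite subset of $L_p[0,1]$ is isometric to a subset of some $(\R^d,\|\cdot\|_p)$ \citep{Ball}, and hence to a subset of $\Dgm_p$ \citep{Wagner}. On the other hand, independent Gaussian random variables span a copy of $\ell_2$ in $L_p[0,1]$, so Theorem \ref{thm:qi} applies with $q=2$.
\end{proof}

\end{document}
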